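\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sh}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\pl}{\preccurlyeq}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Optimal Strong Approximations for High-Dimensional Covariance Matrices and Quadratic Forms under Long Memory}
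\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We approximate the partial sums of arbitrarily many $\ell_1$-bounded bilinear forms of a sample covariance matrix by a Gaussian process. The data are linear processes with coefficients of order $j^{-3/4-\theta/2}$, driven by common independent innovations with $p>4$ moments. In the normalized Euclidean norm the error is $n^{1/2-\lambda}$ up to logarithms, where $\lambda=\min\{\theta/(1+\theta),1/2-2/p\}$, whatever the dimension and the number of forms. This proves a conjecture of Steland and von Sachs. For symmetric innovations $\theta/(1+\theta)$ improves to $\theta$, and both exponents are optimal. Without any normalization, the approximation holds in the maximum norm for $\exp(n^\kappa)$ forms. The critical value of $\kappa$ is $\min\{2\theta/(1-2\theta),4\theta/(1+2\theta)\}$ if $p\ge2/(1-2\theta)$. The trace functional and shrinkage estimators serve as applications.
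\end{abstract}

\section{Introduction}

A vector time series of large dimension $d_n$ is often analyzed through linear combinations of its coordinates, such as sparse principal components or portfolios. Their empirical covariances are bilinear forms $\vv^\top\Sh_n\vw$ of the sample covariance matrix. Sequential inference, for instance the detection of changes, requires a joint Gaussian approximation of the partial sums of many such forms.

For linear processes with a common innovation sequence, Steland and von Sachs obtained strong approximations for a fixed number of forms in \cite{SvS17}, building on \cite{Kou}, and for a growing number $L_n$ in \cite{SvS18}. The main theorem of the latter paper divides the vector of forms by $\sqrt{L_n}$ and bounds the Euclidean error at time $k$ by $C_nk^{1/2-\lambda_n}$, with unspecified $C_n$ and $\lambda_n$. Its conclusions at $k=n$ are conditional on $C_nn^{-\lambda_n}\to0$, which is left there as a conjecture. Change-point tests and larger classes of linear models were subsequently studied in \cite{Ste,BS}.

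Explicit rates are known under short memory, even for nonlinear series. In fixed dimension, optimal rates were obtained in \cite{BLW,KW} and, under sharp dependence conditions, in \cite{LW}. Growing dimension is treated in \cite{MS23,MS24}. For $L\le cn$ projections, \cite[Theorem~2.2]{MS24} gives the relative error $(L/n)^\chi\sqrt{\log n}$ with $\chi<1/6$. These results need summable dependence coefficients, which the model of \cite{SvS18} does not provide. Long memory is covered by \cite{ZKW}, where the innovations are Gaussian vectors and the law of the largest entry of $|\Sh_n-E\Sh_n|$ is approximated in the Kolmogorov distance, provided $\log d_n=o(n^{\theta/(6+5\theta)})$ in our notation. That result is not a coupling of paths.

In this article we prove the conjecture with the optimal exponent, and we remove the factor $L_n^{-1/2}$. We construct one Gaussian array that serves all sample sizes, coefficients and weighting vectors. For any $L$ forms, $3\le L\le e^n$, with partial sums $D^{(j)}_{nk}$, it yields Gaussian processes $G^{(j)}_{nk}$ such that
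\[
\Big\|\max_{j\le L}\max_{k\le n}|D^{(j)}_{nk}-G^{(j)}_{nk}|\Big\|_2\le Cn^{1/2-\lambda}(\log L)^{\rho}(\log n)^c,
\qquad \rho=\max\Big\{\frac12-\theta,\ \frac14+\frac\theta2\Big\}.
\]
The optimal $\lambda$ is smaller for general than for symmetric innovations. The reason is that the partial sums of the squares of skewed innovations carry information about the quadratic forms with long memory. We also study how many forms can be approximated in the maximum norm with error $o(\sqrt n)$. The answer changes its form at $\theta=1/6$.

The proof combines the martingale approximation of \cite{PS,Kou}, the embedding of \cite{Bass}, the comparison of quadratic covariations as in \cite{EMZ}, and a multiscale decomposition in the spirit of \cite{KMT}. Random matrices are estimated by iterating the noncommutative Khintchine inequality, as in \cite{HP,Rau}. These tools are linked by Lemma~\ref{iso}, which lets us charge the covariance error between two scales to the finer one.

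We work in the model of \cite{SvS18}. The coordinates of $\vY_{ni}\in\R^{d_n}$ are
\begin{equation}\label{model}
Y_{ni}^{(\nu)}=\sum_{j\ge0}c_{nj}^{(\nu)}\epsilon_{i-j},\qquad i\ge1,\quad \nu=1,\dots,d_n,
\end{equation}
with independent centered innovations $\epsilon_i$, $i\in\mathbb Z$, whose laws may differ.

\medskip\noindent\textbf{Assumption (A):} For some $p>4$ and $0<\theta<1/2$,
\[
\sup_iE|\epsilon_i|^p\le1,\qquad \sup_{n,\nu}|c_{nj}^{(\nu)}|\le(1+j)^{-\beta},\qquad \beta=\frac34+\frac\theta2 .
\]
All weighting vectors have $\ell_1$-norm at most $1$. By homogeneity, other finite bounds only change the constants.

Section~\ref{sec2} contains the approximation theorems, Section~\ref{sec3} the lower bounds, and Section~\ref{sec4} the applications. Standard inequalities are listed in the appendix.

\section{Strong approximations for high-dimensional bilinear forms}\label{sec2}

\subsection{Definitions and review}

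Let $\Sh_n=n^{-1}\sum_{i\le n}\vY_{ni}\vY_{ni}^\top$ and
\[
D_{nk}(\vv,\vw)=\sum_{i=1}^k\vv^\top(\vY_{ni}\vY_{ni}^\top-E\vY_{ni}\vY_{ni}^\top)\vw .
\]
Denote by $\calA$ the set of sequences $a=(a_j)_{j\ge0}$ with $|a_j|\le(1+j)^{-\beta}$, extended by zero to $j<0$. For $a,b\in\calA$ put
\[
Y_i(a)=\sum_ja_j\epsilon_{i-j},\qquad D_k(a,b)=\sum_{i=1}^k\{Y_i(a)Y_i(b)-EY_i(a)Y_i(b)\}.
\]
Then $D_{nk}(\vv,\vw)=D_k(a,b)$ for $a_j=\sum_\nu v_\nu c_{nj}^{(\nu)}$ and $b_j=\sum_\nu w_\nu c_{nj}^{(\nu)}$, and these sequences lie in $\calA$.

The variables $X_{i0}=\epsilon_i^2-E\epsilon_i^2$ and $X_{il}=\epsilon_i\epsilon_{i-l}$, $l\ge1$, are uncorrelated. By a \emph{Gaussian array} we mean independent variables $g_{il}\sim N(0,EX_{il}^2)$, $i\ge1$, $l\ge0$. It defines
\[
G_k(a,b)=\sum_{i=1}^k\sum_{l\ge0}f_lg_{il},\qquad f_0=\sum_ja_jb_j,\qquad f_l=\sum_j(a_jb_{j+l}+b_ja_{j+l}),\quad l\ge1,
\]
and accordingly the bilinear forms $G_{nk}(\vv,\vw)$. The series converges since $f_l=O((1+l)^{-1/2-\theta})$. Given pairs $(\vv_n^{(j)},\vw_n^{(j)})$, $j\le L_n$, we write $D_{nk}^{(j)}$, $G_{nk}^{(j)}$ and $f_l^{(j)}$.

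If $E\epsilon_i^2=\sigma^2$ and $E\epsilon_i^4=\mu_4$ for all $i$, then $(G_{nk}^{(j)})_j$ is a Brownian motion observed at integer times, with covariance parameters
\[
\beta_n^2(j,j')=(\mu_4-\sigma^4)f_0^{(j)}f_0^{(j')}+\sigma^4\sum_{l\ge1}f_l^{(j)}f_l^{(j')}.
\]
After division by $\sqrt{L_n}$ it has the law of the approximating process in \cite[Theorem~2.3]{SvS18}, the result we improve. Varying moments are discussed in Remark~\ref{hetero}.

\subsection{Preliminaries}

We write $|\cdot|$ for Euclidean norms and cardinalities, $\|\cdot\|$ for the operator norm, and $\|Z\|_q$ for the $L_q$-norm of $|Z|$ or $\|Z\|$. The relations $A\ll B$ and $A\pl B$ mean $A\le CB$ and $A\le C(\log n)^cB$. The constants depend only on $p$, $\theta$ and any further exponents fixed in the statement. A \emph{dyadic} $m$ is one of $1,2,4,\dots$. We put $\Lambda_m=\{m,\dots,2m-1\}$ and $\Lambda_0=\{0\}$. Note that $\rho=\max\{2-2\beta,\beta-1/2\}<1/2$.

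The following lemma converts a covariance error into a coupling error. It requires neither smallness nor invertibility.

\begin{lemma}\label{iso}
Let $U:H\to H'$ be a linear map between Euclidean spaces and $\calV\subset H$ a subspace. Suppose that a linear map $T:\calV\to\calV$ satisfies $|Uf|^2-|f|^2=2\langle f,Tf\rangle$ on $\calV$. Then there is a linear isometry $O:H\to H'\oplus H$ with
\[
|Of-(Uf,0)|\le2|Tf|,\qquad f\in\calV .
\]
\end{lemma}

\subsection{Large sample approximations}

Define
\begin{equation}\label{lambda}
\lambda=\begin{cases}\min\{\theta,\ 1/2-2/p\}&\text{if every $\epsilon_i$ has a symmetric law},\\ \min\{\theta/(1+\theta),\ 1/2-2/p\}&\text{otherwise}.\end{cases}
\end{equation}

\begin{theorem}\label{main}
Under Assumption (A), the innovations and a Gaussian array can be defined on one probability space such that
\[
\Big\|\max_{(a,b)\in\calP}\max_{k\le n}|D_k(a,b)-G_k(a,b)|\Big\|_2\pl n^{1/2-\lambda}u^\rho
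\]
for all $n\ge2$, all $1\le u\le n$ and all $\calP\subset\calA\times\calA$ with $|\calP|\le e^u$.
\end{theorem}

With the normalization of \cite{SvS18}, the number of forms drops out.

\begin{corollary}\label{conj}
Let $d_n$ and $L_n$ be arbitrary and $0<\lambda'<\lambda$. Under the construction of Theorem~\ref{main},
\[
\Big(\frac1{L_n}\sum_{j=1}^{L_n}|D_{nk}^{(j)}-G_{nk}^{(j)}|^2\Big)^{1/2}\le C_nk^{1/2-\lambda'}\qquad\text{for all }n,k\ge1,
\]
where the random variables $C_n$ satisfy $\sup_nEC_n^2<\infty$ and $C_n=O(\log^2n)$ a.s. In particular, $C_nn^{-\lambda'}\to0$ a.s.
\end{corollary}

\begin{remark}\label{hetero}
If the moments vary, the increments of $G$ are independent but not stationary. In \cite{SvS18} the parameters $\beta_n^2$ are then defined by a property that amounts to
\begin{equation}\label{hom}
\big|\Cov(G^{(j)}_{n,t+k}-G^{(j)}_{nt},\,G^{(j')}_{n,t+k}-G^{(j')}_{nt})-k\beta_n^2(j,j')\big|\le Ck^{1-\theta}
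\end{equation}
for all indices. This is a restriction on the moments. Whenever it holds, Corollary~\ref{conj} remains true for $\lambda'<\min\{\lambda,\theta^2/4\}$ with Brownian motions of covariance $\beta_n^2$ in place of $G$. So the conjecture holds in this case as well.
\end{remark}

For the maximum norm over very many forms we tune the construction differently. Put
\[
\vartheta=\min\Big\{\theta,\frac12-\frac1p\Big\},\qquad \kappa_*=\min\Big\{\frac{2\theta}{1-2\theta},\ \frac{4\vartheta}{1+4\vartheta-2\theta}\Big\}.
\]
Then $\kappa_*\le\theta/\rho<1$. Moreover, $\kappa_*=\theta/\rho$ if $p\ge2/(1-2\theta)$, which is automatic for $\theta\le1/4$.

\begin{theorem}\label{maxnorm}
Suppose that Assumption (A) holds and $0<\kappa<\kappa_*$. There are $\delta>0$ and a construction of the innovations and a Gaussian array with the following properties.
\begin{itemize}
\item[(i)] If $\log L_n=O(n^\kappa)$, then, for arbitrary $d_n$,
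\[
\max_{j\le L_n}\max_{k\le n}|D_{nk}^{(j)}-G_{nk}^{(j)}|=o(n^{1/2-\delta})\quad\text{a.s.}
\]
\item[(ii)] If $\log d_n=O(n^\kappa)$, then
\[
\sup_{\|\vv\|_{\ell_1},\|\vw\|_{\ell_1}\le1}\ \max_{k\le n}|D_{nk}(\vv,\vw)-G_{nk}(\vv,\vw)|=o(n^{1/2-\delta})\quad\text{a.s.}
\]
\end{itemize}
\end{theorem}

Part (ii) also covers weighting vectors computed from the data.

\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{iso}]
On $\calV$ we have $|f+Tf|^2=|Uf|^2+|Tf|^2$. Hence $f+Tf\mapsto(Uf,Tf)$ is a well-defined isometry on a subspace of $H$. Extend it to an isometry $O$ on $H$. Then $Of-(Uf,0)=(0,Tf)-OTf$.
\end{proof}

We say that a finite sequence of random vectors $Z_k$ has \emph{scale} $\eta$ if
\[
\Big\|\max_k\max_{\gamma\in\Gamma}|\langle\gamma,Z_k\rangle|\Big\|_2\le\eta\sqrt u
\]
for every $u\ge1$ and every set $\Gamma$ of at most $e^u$ vectors in the Euclidean unit ball. For the particular vectors $(f_l)$, the factor $\sqrt u$ can be improved. We shall use that, for $a\in\calA$,
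\begin{equation}\label{headtail}
\sum_{j<J}|a_j|\ll J^{1-\beta},\qquad \Big(\sum_{j\ge J}a_j^2\Big)^{1/2}\ll(1+J)^{1/2-\beta}.
\end{equation}

\begin{lemma}\label{width}
Let $m$ be dyadic and let $(Z_k(l))_{l\in\Lambda_m}$ have scale $\eta$. If $u\ge1$ and $|\calP|\le e^u$, then
\[
\Big\|\max_k\max_{\calP}\Big|\sum_{l\in\Lambda_m}f_lZ_k(l)\Big|\Big\|_2\ll\eta\,m^{-\theta}(u\wedge m)^{\beta-1/2}\sqrt{\log2m}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $\sum_ja_jb_{j+l}$ in place of $f_l$. Only coefficients of $b$ with index at least $m$ occur. Split the sum at $J=\lfloor m/u\rfloor$. By \eqref{headtail}, the terms $j<J$ form a vector in $\R^{\Lambda_m}$ of norm $\ll J^{1-\beta}m^{1/2-\beta}$, so they contribute $\ll\eta\sqrt uJ^{1-\beta}m^{1/2-\beta}$. By Parseval's identity, the other terms contribute
\[
\ll(1+J)^{1/2-\beta}m^{1/2-\beta}\Big\|\max_k\sup_\omega\Big|\sum_{l\in\Lambda_m}Z_k(l)e^{\mathrm il\omega}\Big|\Big\|_2 .
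\]
The last norm is $\ll\eta\sqrt{m\log2m}$ by (F7). Now use $1+J\ge m/(u\wedge m)$ and $3/2-2\beta=-\theta$.
\end{proof}

The next lemma bounds scales using only finite moments.

\begin{lemma}\label{products}
Let $\xi_i,\zeta_i$ be centered functions of $\epsilon_i$ with $\|\xi_i\|_p,\|\zeta_i\|_p\ll1$. Let $I,I'$ be subsets of an interval of $N\ge2$ integers. For $l\ge1$ let $Z_k(l)$ be the sum of $\xi_i\zeta_j$ over $i\in I$, $j\in I'$ with $i\le k$ and $i-j=l$.
\begin{itemize}
\item[(a)] $Z$ has scale $\ll(|I||I'|)^{1/4}\log N$.
\item[(b)] If $I=I'=\{1,\dots,n\}$, its restriction to $\Lambda_m$ has scale $\pl v\sqrt n+\sqrt m+(nm)^{1/p}$, where $v=\max_{i,j}\|\xi_i\|_2\|\zeta_j\|_2$.
\end{itemize}
\end{lemma}

\begin{proof}
By (F1) and (F2) we may pass to disjoint subsets of $I$ and $I'$ and multiply $\xi_i$ and $\zeta_j$ by independent signs $\tau_i$ and $\tau_j'$. Condition on $\xi$ and $\zeta$, and fix $t>0$. With all sums restricted to the pairs that occur, put $V=\max_l\sum_{i-j=l}\xi_i^2\zeta_j^2$ and
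\[
R_1=\max_j\sum_i\xi_i^2\zeta_j^2\one\{|\zeta_j|\le t|\xi_i|\},\qquad R_2=\max_i\sum_j\xi_i^2\zeta_j^2\one\{|\zeta_j|>t|\xi_i|\}.
\]
The pairs with $|\zeta_j|\le t|\xi_i|$ contribute $\langle\tau',\sum_{i\le k}\tau_iA_i\gamma\rangle$ to $\langle\gamma,Z_k\rangle$, where $A_i=\sum_j\xi_i\zeta_j\ve_j\ve_{i-j}^\top$ is summed over those pairs. The matrices $\sum A_iA_i^\top$ and $\sum A_i^\top A_i$ are diagonal, with norms at most $R_1$ and $V$. Apply (F3) to $\tau'$, and then (F4) with $q=2+\log N$ to $\tau$. For the remaining pairs exchange the roles of $\tau$ and $\tau'$. This shows that the scale is $\ll\{E(V+R_1+R_2)\}^{1/2}\log N$.

For (a), use $V+R_1+R_2\le2(t^2\sum\xi_i^4+t^{-2}\sum\zeta_j^4)$ with $t^4=|I'|/|I|$.

For (b), take $t=1$. At most $nm$ pairs occur, so $E\max\xi_i^2\zeta_j^2\ll(nm)^{2/p}$. Apply (F6) conditionally on $\zeta$. Since the summands of $R_1$ are at most $\xi_i^4$, this gives $EV\pl v^2n+(nm)^{2/p}$ and $ER_1\pl m+(nm)^{2/p}$. Conditioning on $\xi$ gives the latter bound for $ER_2$.
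\end{proof}

We next compare $D_k$ with the martingale $M_k(a,b)=\sum_{i\le k}\sum_{0\le l<i}f_lX_{il}$, which involves only $\epsilon_1,\dots,\epsilon_k$.

\begin{lemma}\label{mart}
If $n\ge2$, $1\le u\le n$ and $|\calP|\le e^u$, then
\[
\Big\|\max_\calP\max_{k\le n}|D_k-M_k|\Big\|_2\pl n^{2/p}+n^{1/2-\theta}u^\rho .
\]
\end{lemma}

\begin{proof}
For an interval $I$ let $F(I)=\sup_\omega|\sum_{t\in I}\epsilon_te^{\mathrm it\omega}|$. By (F7), (F1) and (F3),
\begin{equation}\label{fourier}
\|F(I)\|_4\ll\sqrt{|I|\log(2|I|)},\qquad \Big\|\max_{I\subset[1,n],\,|I|\le2m}F(I)\Big\|_4\pl\sqrt{m\wedge n}+n^{1/p}.
\end{equation}
The second bound uses $\|\max_I\sum_{t\in I}\epsilon_t^2\|_2\pl(m\wedge n)+n^{2/p}$. This follows from (F5) for the terms with $\epsilon_t^2\le n^{2/p}$, while the sum of all other terms has mean at most $n^{2/p}$ and variance at most $n^{4/p}$.

Put $Y_i^-(a)=\sum_{t\le0}a_{i-t}\epsilon_t$ and $Y_i^k(a)=\sum_{t=1}^ka_{i-t}\epsilon_t$. Expanding the product shows that $M_k$ is the centered version of $\sum_{i\ge1}Y_i^k(a)Y_i^k(b)$. Thus $D_k-M_k$ is the centered version of $-T_1+T_2+T_3(a,b)+T_3(b,a)$, where
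\[
T_1=\sum_{i>k}Y_i^k(a)Y_i^k(b),\quad T_2=\sum_{i=1}^kY_i^-(a)Y_i^-(b),\quad T_3(a,b)=\sum_{i=1}^kY_i^-(a)Y_i^k(b).
\]
Centering costs at most a factor $2$. For dyadic $m$ let $a^m$ be the restriction of $a$ to $\{j:1+j\in\Lambda_m\}$, so that $|a^m|\le m^{1/2-\beta}$.

\emph{The term $T_1$.} By Parseval's identity, $(Y_i^k(a^m))_{i>k}$ has Euclidean norm at most $m^{1/2-\beta}F([1,k]\cap(k-2m,k])$. By \eqref{fourier}, the sum over $m$, maximized over $k$, has $L_4$-norm $\pl n^{1-\beta}+n^{1/p}$. The Cauchy--Schwarz inequality gives the bound $n^{1/2-\theta}+n^{2/p}$ for $T_1$.

\emph{The term $T_2$.} The norm of $(Y_i^-(a^m))_{1\le i\le n}$ is at most $m^{1/2-\beta}F((-2m,0])$, which is $\pl m^{1-\beta}$ in $L_4$ for $m\le nu$. For $m>nu$ we use $\sum_{t\le0}(a^m_{i-t}\epsilon_t)^2\le m^{-2\beta}\sum_{-2m<t\le0}\epsilon_t^2$. Together with (F1) and (F3), this yields
\[
\sqrt n\,\Big\|\max_\calP\max_{i\le n}|Y_i^-(a^m)|\Big\|_4\pl\sqrt{nu}\,m^{1/2-\beta}.
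\]
The sum over all $m$ is $\pl(nu)^{1-\beta}$. So $T_2$ contributes $\pl(nu)^{1/2-\theta}$.

\emph{The term $T_3$.} In $T_3(a^m,b)$ only times $i\le n'=n\wedge2m$ and coefficients $b_j$ with $j<n'$ occur. Put $x=\sqrt{mn'}$ and $J=n'\wedge\lfloor x/u\rfloor$. The part with $j<J$ equals
\[
\sum_{j<J}b_j\sum_{t=1}^{(k\wedge n')-j}\ \sum_{-2m<t'\le0}a^m_{t-t'+j}\epsilon_t\epsilon_{t'} .
\]
In the next bounds we omit powers of $\log(nm)$. By Lemma~\ref{products}(a), this part contributes $\ll J^{1-\beta}m^{1/2-\beta}\sqrt{ux}$. The part with $j\ge J$ vanishes if $J=n'$. Otherwise it is
\[
\ll m^{1/2-\beta}F((-2m,0])\,(1+J)^{1/2-\beta}F([1,n']),
\]
and contributes $\ll m^{1/2-\beta}(x/u)^{1/2-\beta}x$. Both contributions are therefore
\[
\ll m^{1/2-\beta}x^{3/2-\beta}u^{\beta-1/2}.
\]
For $m\le n$ this is $\ll n^{2-2\beta}u^{\beta-1/2}$. On $n\le m\le nu^2$ it is monotone in $m$, with end values $n^{2-2\beta}u^{\beta-1/2}$ and $(nu)^{2-2\beta}$. For $m>nu^2$ we have $J=n$ and the bound $n^{5/4-\beta}\sqrt u\,m^{-\theta/2}$. Its sum over these $m$, logarithms included, is $\pl(nu)^{2-2\beta}$.
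\end{proof}

A \emph{labelled array} consists of numbers $x_{ij}$, given for some pairs $(i,j)\in\{1,\dots,n\}^2$, and labels $\alpha(i,j)$ such that no label occurs twice in a row or in a column. Let $R$ be the largest row or column sum of the $x_{ij}^2$, and $V$ their largest sum over one label. For $A_j=\sum_ix_{ij}\ve_i\ve_{\alpha(i,j)}^\top$, the matrices $A_jA_j^\top$ and $A_j^\top A_j$ are diagonal, and
\begin{equation}\label{RV}
\Big\|\sum_jA_jA_j^\top\Big\|\le R,\qquad\Big\|\sum_jA_j^\top A_j\Big\|\le V .
\end{equation}
From now on $q=6+\log n$. Taking a maximum over $n^C$ variables then changes an $L_q$-bound only by a constant factor.

\begin{lemma}\label{chaos}
For two labelled arrays and independent signs $\tau_j,\tau'_{j'}$,
\[
\Big\|\sum_{j,j'}\tau_j\tau'_{j'}A_j^\top A'_{j'}\Big\|_q\pl\sqrt{RV'}+\sqrt{R'V}+\sqrt{RR'}.
\]
\end{lemma}

\begin{proof}
Two applications of (F4) leave us with four block matrices built from the $A_j^\top A'_{j'}$, in which each of $j,j'$ indexes either rows or columns. By \eqref{RV}, the single block row has norm at most $\sqrt{R'V}$, the single block column at most $\sqrt{RV'}$, and the matrix with rows $j$ and columns $j'$ at most $\sqrt{RR'}$. The bilinear form of the fourth matrix at unit vectors $z,z'$ is
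\[
\sum_{i,j,j'}x_{ij}x'_{ij'}z_{j',\alpha(i,j)}z'_{j,\alpha'(i,j')}
\le\Big(\sum_{i,j,j'}(x'_{ij'}z_{j',\alpha(i,j)})^2\Big)^{1/2}\Big(\sum_{i,j,j'}(x_{ij}z'_{j,\alpha'(i,j')})^2\Big)^{1/2}.
\]
In the first factor, sum over $j$, using that the labels in row $i$ are distinct, and then over $i$. This bounds it by $\sqrt{R'}$. Likewise the second factor is at most $\sqrt R$.
\end{proof}

We come to the coupling. Take independent standard Brownian motions $B_i$, and realize each $\epsilon_i$ as a nondecreasing function of $B_i(1)$ by the quantile transformation.

\begin{proposition}\label{couple}
Let $n\ge2$, $n^{2/p}\le\Delta\le n$, and $K_m\in\{0\}\cup[1,n]$ for dyadic $m<n$. Put $r_m=K_m(\sqrt m+K_m)$. Let $\pi_m=1$ if the innovations are symmetric, and $\pi_m=1+\sqrt m/\Delta$ otherwise. From $B_1,\dots,B_n$ and independent auxiliary randomness one can construct the entries $g_{il}$, $0\le l<i\le n$, of a Gaussian array such that $Z_k(l)=\sum_{l<i\le k}(X_{il}-g_{il})$ satisfies $\|\max_{k\le n}|Z_k(0)|\|_2\pl\Delta$, and its restriction to $\Lambda_m$ has scale $\pl\eta_m$, where
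\[
\eta_m=\pi_mr_m+\sqrt n\,(1+K_m)^{1-p/2}+\sqrt m+(nm)^{1/p}.
\]
\end{proposition}

\begin{proof}
We call $\Lambda_m$ the lags of class $m$, and put $r_0=\Delta$ and $\pi_0=1$.

\emph{Step 1: Truncation.} Let $\psi_i^m$ be the centered version of $(-K_m)\vee\epsilon_i\wedge K_m$ for $m\ge1$, and of $\epsilon_i^2\wedge\Delta$ for $m=0$. Let $y_i^m(s)=E(\psi_i^m\mid B_i(s))$ and $s_0=1-n^{-12}$. Define
\[
\tilde X_{i0}=y_i^0(s_0),\qquad \tilde X_{il}=y_i^m(s_0)y_{i-l}^m(s_0),\quad l\in\Lambda_m,\ m\ge1 .
\]
The indicators of $B_i(1)>x$ and $B_i(s_0)>x$ differ with probability $\ll\sqrt{1-s_0}$, uniformly in $x$. As a function of $B_i(1)$, $\psi_i^m$ has total variation at most $2n$. Minkowski's inequality therefore gives $\|\psi_i^m-y_i^m(s_0)\|_2\ll n^{-2}$. Replacing $\psi$ by $y(s_0)$ thus costs $O(1)$ in $L_2$, summed over all $(i,l)$.

Next, $E(X_{i0}-\psi_i^0)^2\le\Delta^{2-p/2}\le\Delta^2/n$, so Doob's inequality bounds the truncation error at lag $0$ by $2\Delta$. For $m\ge1$ put $\xi_i=\epsilon_i-\psi_i^m$. Then $\|\xi_i\|_2\ll(1+K_m)^{1-p/2}$ and $\epsilon_i\epsilon_j-\psi_i^m\psi_j^m=\xi_i\epsilon_j+\psi_i^m\xi_j$. By Lemma~\ref{products}(b), the truncation error has scale $\pl\eta_m$.

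It therefore suffices to couple the $\tilde X_{il}$ with independent $\tilde g_{il}\sim N(0,E\tilde X_{il}^2)$ so that the error in each class $m\ge0$ has scale $\pl\pi_mr_m$. Indeed, we then obtain $g_{il}$ by rescaling $\tilde g_{il}$, or by an independent draw if $\tilde g_{il}=0$. The differences $g_{il}-\tilde g_{il}$ are independent Gaussian variables with standard deviations at most $\|X_{il}-\tilde X_{il}\|_2$, and (F3) gives the required bounds for them. Classes with $K_m=0$ can now be ignored. In all others $r_m\ge1$.

\emph{Step 2: Embedding.} We have $dy_i^m=h_i^m\,dB_i/\sqrt{1-s}$ with
\[
h_i^m(s)=E\Big(\psi_i^m\,\frac{B_i(1)-B_i(s)}{\sqrt{1-s}}\ \Big|\ B_i(s)\Big).
\]
Both $y_i^m$ and $h_i^m$ have second moment at most $1$. They are bounded by $2K_m$ if $m\ge1$, and by $\Delta$ if $m=0$. Let $\one_{il}$ be the indicator of the index $(i,l)$, and define a random linear map $U=U_s$ into $\R^n$ by
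\[
U\one_{i0}=h_i^0\ve_i,\qquad U\one_{il}=h_i^my_{i-l}^m\ve_i+h_{i-l}^my_i^m\ve_{i-l},\quad l\in\Lambda_m,\ m\ge1 .
\]
By It\^o's formula, $\tilde X_{il}=\int_0^{s_0}\langle U_s\one_{il},dB\rangle/\sqrt{1-s}$ with $B=(B_1,\dots,B_n)$.

Fix $s$ until Step 5. Put $w_{il}=E|U\one_{il}|^2\le2$. Let $H$ be the space of functions of $(i,l)$ with $|f|^2=\sum w_{il}f(i,l)^2$, indices of weight zero being discarded. For distinct indices, each term of $\langle U\one_{il},U\one_{i'l'}\rangle$ contains a centered factor $y_j$ that is independent of the other factors. Hence the operator $\Xi=U^*U-I$ on $H$ has mean zero.

\emph{Step 3: Bounds for $\Xi$.} Let $\nu\ge0$ be an integer. A \emph{$\nu$-family of class $m$} is a deterministic family $(\phi_\alpha)$ in $H$ with disjoint supports, each contained in a single lag of class $m$, such that
\[
|\phi_\alpha|\le1,\qquad \max_{i,l}|\phi_\alpha(i,l)|\le(r_m2^\nu)^{-1}.
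\]
Take $\nu$-families $(\phi_\alpha)$ and $(\phi'_{\alpha'})$ of classes $m\ge m'$, identical if $m=m'$, and let $\bH=(\langle\phi_\alpha,\Xi\phi'_{\alpha'}\rangle)_{\alpha,\alpha'}$. We claim that
\begin{equation}\label{gram}
\|\bH\|_q\pl\begin{cases}\pi_m2^{-\nu}&\text{if $m>m'=0$ and $(\phi'_{\alpha'})$ has more than one member},\\ 2^{-\nu}&\text{otherwise}.\end{cases}
\end{equation}

The matrix with columns $U\phi_\alpha$ is $\sum x_{ij}\ve_i\ve_{\alpha(i,j)}^\top$, where $\alpha(i,j)$ labels the member whose support contains $(i\vee j,|i-j|)$. For $m\ge1$,
\[
x_{ij}=h_i^my_j^m\,\phi_{\alpha(i,j)}(i\vee j,|i-j|).
\]
Since a label determines the lag, the parts $j<i$ and $j>i$ are labelled arrays, and we treat them separately. For $m=0$ there is one diagonal array, $x_{ii}=h_i^0\phi_{\alpha(i,i)}(i,0)$.

In all cases $x_{ij}^2\le16\cdot4^{-\nu}$. The sum over one label has mean at most $1$, and it splits into two sums of independent terms. By (F5), it deviates from its mean by $\pl2^{-\nu}$ in $L_q$. For $m\ge1$, a row or column sum is at most $4K_m^2r_m^{-2}4^{-\nu}$ times a sum of at most $m$ of the variables $(y_j^m)^2$ or $(h_i^m)^2$. By (F5), the latter sum is $\pl m+K_m^2$ in $L_q$. Thus, for all $m\ge0$,
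\begin{equation}\label{RVbound}
\|R\|_q\pl4^{-\nu},\qquad\|V\|_q\pl1 .
\end{equation}

The matrix $\bH$ is the centered version of $\sum_{i,j,j'}x_{ij}x'_{ij'}\ve_{\alpha(i,j)}\ve_{\alpha'(i,j')}^\top$. Terms with $j=j'$ occur only for $m=m'$. They form the diagonal matrix of the sums over labels, which we have just estimated. This settles $m=m'=0$.

If $m,m'\ge1$, the other terms have distinct $i,j,j'$ and mean zero. By (F2), restrict these indices to three disjoint sets. Apply (F1) conditionally, first to the $y_j^m$ and then to the $y_{j'}^{m'}$. Lemma~\ref{chaos} and \eqref{RVbound} now give \eqref{gram}.

Let $m>m'=0$. Restrict $i$ and $j$ to disjoint sets and symmetrize the $y_j^m$. We must bound $\sum_j\tau_jA_j^\top A'$, where $A'=\sum_iA_i'$ and $\|A'\|^2\le V'$. One of the two variance matrices in (F4) satisfies
\[
\Big\|A'^\top\sum_jA_jA_j^\top A'\Big\|\le RV'.
\]
If $A'$ has only one column, this matrix is a scalar equal to the trace of the other one, and \eqref{gram} follows. In general, $A_jz$ is supported on $\{i:|i-j|<2m\}$. For unit vectors $z$ we get
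\[
\sum_j|A'^\top A_jz|^2\le R''V,\qquad R''=\max_j\sum_{|i-j|<2m}(x'_{ii})^2 .
\]
By (F5), $\|R''\|_q\pl(m+\Delta^2)\Delta^{-2}4^{-\nu}$. This proves \eqref{gram} with $\pi_m=1+\sqrt m/\Delta$.

Finally, for symmetric innovations $h_i^m$ is an even and $h_i^0$ an odd function of $B_i(s)$. After the restriction to disjoint sets, replacing $B_i$ by $\tau_i'B_i$ for the row indices $i$ preserves the law, leaves the $A_j$ unchanged, and turns $A'$ into $\sum_i\tau_i'A_i'$. Lemma~\ref{chaos} gives \eqref{gram} with $\pi_m=1$.

\emph{Step 4: The isometry.} Let $\chi_{kl}=\sum_{l<i\le k}\one_{il}$ for $0\le k\le n$. For $l\in\Lambda_m$ put $N_{l\nu}=\{0\}$ if $4^\nu>2n$. Going down to $\nu=0$, enlarge $N_{l,\nu+1}$ to a maximal set $N_{l\nu}\subset\{0,\dots,n\}$ whose distinct points satisfy $|\chi_{kl}-\chi_{k'l}|\ge r_m2^\nu$. In this distance, every $k$ is within $r_m2^\nu$ of $N_{l\nu}$.

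Let $\calV_{m\nu}$ be the span of the $\chi_{kl}$ with $l\in\Lambda_m$ and $k\in N_{l\nu}$. The normalized differences at consecutive points form an orthonormal basis of $\calV_{m\nu}$, and this basis is a $\nu$-family. Let $P_\nu$ be the orthogonal projection onto $\bigoplus_m\calV_{m\nu}$, and put
\[
Q_\nu=P_\nu-P_{\nu+1},\qquad T=\sum_{\nu\ge0}\Big(P_{\nu+1}+\frac12Q_\nu\Big)\Xi Q_\nu .
\]
Then $T+T^*=P_0\Xi P_0$. Lemma~\ref{iso} provides an isometry $O=O_s$ with
\begin{equation}\label{OU}
|Of-(Uf,0)|\le2\sum_\nu|P_\nu\Xi Q_\nu f|\qquad\text{if }f=P_0f .
\end{equation}

Consider $f=\sum_{l\in\Lambda_m}\gamma_l\chi_{kl}$ with $|\gamma|\le1$. Let $k_l\in N_{l0}$ be nearest to $k$, and put $f'=\sum_l\gamma_l\chi_{k_ll}$ and $f''=f-f'$. The functions $(\chi_{kl}-\chi_{k_ll})/r_m$ form a $0$-family. If $\bH_k$ is its matrix from Step 3, then
\[
|Of''|=|f''|\le r_m,\qquad |Uf''|^2\le r_m^2(1+\|\bH_k\|).
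\]
Moreover, $Q_\nu f'\in\calV_{m\nu}$ and $|Q_\nu f'|\le|f-P_{\nu+1}f|+|f''|\le3r_m2^\nu$.

There are $O(\log n)$ classes and levels. For $m\ge1$, \eqref{gram} shows that the restriction of $P_\nu\Xi$ to $\calV_{m\nu}$ has norm $\pl\pi_m2^{-\nu}$ in $L_q$. For $m=0$ we may take $\gamma_0=1$. For each $k$, the deterministic vector $Q_\nu f'$, if nonzero, is after normalization a $\nu$-family with one member. We use this family against the classes $m\ge1$, and the full basis of $\calV_{0\nu}$ within class $0$. Then \eqref{gram} gives $\|P_\nu\Xi Q_\nu f'\|_q\pl2^{-\nu}|Q_\nu f'|$. Inserting these bounds into \eqref{OU}, we obtain for every $m\ge0$
\begin{equation}\label{Theta}
\|\Theta_m(s)\|_q\pl\pi_mr_m,\qquad \Theta_m(s)=\max_k\sup_{|\gamma|\le1}|O_sf-(U_sf,0)| .
\end{equation}

\emph{Step 5: Integration.} Embed $H$ isometrically into $\R^{n^2}$ by multiplying its coordinates by $\sqrt{w_{il}}$. Choose the nets greedily and the extension in Lemma~\ref{iso} by Gram--Schmidt orthogonalization. Then $O_s$ is a Borel function of $(s,B(s))$. Extend $B$ by $n^2$ independent coordinates to a Brownian motion $\bar B$, and put
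\[
\tilde g_{il}=\int_0^{s_0}\frac{\langle O_s\one_{il},d\bar B\rangle}{\sqrt{1-s}} .
\]
As $O_s$ is an isometry, the quadratic covariation matrix of these integrals is deterministic and diagonal. So they are independent Gaussian variables, with variances $\int_0^{s_0}w_{il}(s)(1-s)^{-1}ds=E\tilde X_{il}^2$.

For $f$ as in Step 4, $\sum f(i,l)(\tilde X_{il}-\tilde g_{il})$ is the terminal value of a continuous martingale. Its quadratic variation is at most $S=\int_0^{s_0}\Theta_m(s)^2(1-s)^{-1}ds$, and $\eta=\|S\|_3^{1/2}\pl\pi_mr_m$ by \eqref{Theta}. Take $N\le ne^u$ such martingales. For $t\ge1$, the exponential martingale inequality shows that the maximum of their absolute values exceeds $2t\eta\sqrt{\log2N}$ with probability at most
\[
P(S>t\eta^2)+2Ne^{-2t\log2N}\le t^{-3}+2^{-t}.
\]
Integration over $t$ gives the scale $\pl\pi_mr_m$ required in Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
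First consider a block of $n$ times, say $\{1,\dots,n\}$. Apply Proposition~\ref{couple}, and draw the missing $g_{il}$, $l\ge i$, independently. On $\Lambda_m$ their partial sums have scale $\pl\sqrt{m\wedge n}$ by (F3). Lemma~\ref{width} yields, for every $u\ge1$,
\begin{equation}\label{block}
\Big\|\max_\calP\max_{k\le n}|M_k-G_k|\Big\|_2\pl\Delta+n^{1/2-\theta}u^{\beta-1/2}+\sum_{m<n\text{ dyadic}}m^{-\theta}(u\wedge m)^{\beta-1/2}\eta_m .
\end{equation}
Choose $\Delta=n^{1/2-\lambda}$ and $m_*=n^{\lambda/\theta}\le n$. Let $K_m=(m_*/m)^{2\theta/(p-2)}$ for $m\le m_*$, and $K_m=0$ otherwise. Since $2\lambda\le(p-4)/p$, we have $K_m\le K_1\le n^{1/p}$.

We check that $m^{-\theta}\eta_m\ll\Delta$. The last three terms of $\eta_m$ contribute at most $\sqrt n\,m_*^{-\theta}=\Delta$, $n^{1/2-\theta}\le\Delta$ and $n^{2/p}\le\Delta$. On $[1,m_*]$ the function $m^{-\theta}\pi_mr_m$ is a positive combination of powers of $m$, so it suffices to look at the end points. At $m=1$ it is at most $4K_1^2\le4\Delta$. At $m=m_*$ it is at most $2m_*^{1/2-\theta}\le2\Delta$ in the symmetric case. In general there is the further term $2m_*^{1-\theta}/\Delta$, and $m_*^{1-\theta}\le\Delta^2$ is equivalent to $\lambda\le\theta/(1+\theta)$. Hence \eqref{block} is $\pl n^{1/2-\lambda}u^\rho$.

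Now divide the positive integers into consecutive blocks of lengths $2,4,8,\dots$. Assumption (A) is invariant under time shifts, so the construction can be carried out on each block, with independent auxiliary randomness. Different blocks use different $B_i$. We thus obtain one Gaussian array, which does not depend on $n$ or $\calP$. The times $k\le n$ meet $O(\log n)$ blocks, each of length at most $n+1$. Adding \eqref{block} and the bound of Lemma~\ref{mart}, applied with $n+1$, over these blocks completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{conj}]
Let $C_n$ be the smallest admissible constant. Let $J_n$ be uniform on $\{1,\dots,L_n\}$ and independent of everything else, and let $E_J$ denote expectation over these indices. Then
\[
\max_{n\le N}C_n^2\le E_J\max_{n\le N}\sup_kk^{2\lambda'-1}|D_{nk}^{(J_n)}-G_{nk}^{(J_n)}|^2 .
\]
For fixed indices only $N$ forms are involved. Put $u=\lceil\log3N\rceil$, and treat $2^{r-1}<k\le2^r$ by Theorem~\ref{main} with time horizon $2^ru$. This gives
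\[
E\max_{n\le N}C_n^2\ll\sum_{r\ge0}2^{-2r(\lambda-\lambda')}u^{1-2\lambda+2\rho}\log^{c}(2^ru)\ll u^2 .
\]
Thus $P(\max_{n\le2^r}C_n>r^2)\ll r^{-2}$, and the Borel--Cantelli lemma applies. The same computation for a single $n$, with $u=2$, bounds $EC_n^2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{hetero}]
Give $\R^{L_n}$ the normalized Euclidean norm. Let $S$ be the covariance operator of an increment of $G$ of length $k$, and $S'$ the one given by $k\beta_n^2$. By \eqref{hom}, $\|S-S'\|\ll k^{1-\theta}$. Let $\Pi$ project onto the span of the vectors $(f_l^{(j)})_j$, $l<m$. Then $\tr((I-\Pi)S)\ll km^{-2\theta}$. Dividing by $k$ and letting $k\to\infty$ gives the same bound for $S'$.

Apply the Powers--St\o rmer inequality $\tr(\sqrt A-\sqrt B)^2\le\tr|A-B|$ to $\Pi S\Pi$ and $\Pi S'\Pi$. It yields a jointly Gaussian coupling of $N(0,S)$ and $N(0,S')$ with mean square error $\ll mk^{1-\theta}+km^{-2\theta}$. For $m=\lceil k^{\theta/2}\rceil$ this is $\ll k^{1-\theta^2}$.

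Use these couplings independently on consecutive blocks of lengths $1,2,3,\dots$, and fill in Brownian bridges. The error at time $k$ is a centered Gaussian vector with second moment $\ll k^{1-\theta^2/2}$. Its $L_r$-norm is therefore $\ll\sqrt r\,k^{1/2-\theta^2/4}$ for all $r\ge2$. Summing $r$th powers over $k$ shows that the resulting addition to $C_n$ has $L_r$-norm $\ll\sqrt r$ for all large $r$, uniformly in $n$. It is thus bounded in $L_2$ and $O(\sqrt{\log n})$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{maxnorm}]
Repeat the block construction with $\Delta=n^{1/2-2\delta}$ and $K_m=(n/m)^{1/p}$, where $2\delta\le1/2-2/p$. Then
\[
\eta_m\ll n^{2\delta}\big\{\sqrt n\,(m/n)^\vartheta+(n/m)^{2/p}\big\}.
\]
Since $\vartheta\le\theta$ and $\beta-1/2-\theta=1-\beta<1/4$, we have
\[
m^{\vartheta-\theta}(u\wedge m)^{\beta-1/2}\le u^{\vartheta+1-\beta},\qquad m^{1-\beta}(n/m)^{2/p}\le n^{\max\{1/4,2/p\}}.
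\]
By \eqref{block} and Lemma~\ref{mart}, for $u\le n$ the error up to time $n$ has $L_2$-norm
\[
\pl n^{1/2-2\delta}+n^{1/2-\theta}u^\rho+n^{2\delta}\big\{n^{1/2-\vartheta}u^{\vartheta+1-\beta}+n^{\max\{1/4,2/p\}}\big\}.
\]
Fix $\kappa'\in(\kappa,\kappa_*)$ and take $u=n^{\kappa'}$. As $\kappa_*=\min\{\theta/\rho,\vartheta/(\vartheta+1-\beta)\}$, the bound is $\pl n^{1/2-2\delta}$ for small $\delta$. For large dyadic $N$, the sample sizes $n\in(N/2,N]$ involve at most $\exp(N^{\kappa'})$ forms altogether. Markov's inequality and the Borel--Cantelli lemma give (i). Part (ii) follows by bilinearity from (i), applied to the $d_n^2$ pairs of coordinate vectors.
\end{proof}

\section{Lower bounds}\label{sec3}

\subsection{Optimality of the exponents}

Let $\bD_n$ be the array of all $D_{nk}(\ve_\nu,\ve_\mu)$ with $k\le n$ and $\nu,\mu\le d_n$. We call $\Delta_n$ a \emph{barrier} if there are no centered Gaussian random elements $\mathbf G_n$, with any covariances and under any couplings, such that $\|\bD_n-\mathbf G_n\|_\infty=o_P(\Delta_n)$. Here $\|\cdot\|_\infty$ is the largest absolute entry.

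\begin{theorem}\label{lower}
Each of the following sequences is a barrier for some model \eqref{model} with i.i.d.\ innovations that satisfies Assumption (A):
\begin{itemize}
\item[(i)] $n^{2/p}/\log n$, with $d_n=1$ and symmetric innovations;
\item[(ii)] $n^{1/2-\theta/(1+\theta)}$, with $d_n=2$ and innovations taking two values;
\item[(iii)] $n^{1/2-\theta}u_n^\rho$ for any integers $1\le u_n\le n$, with $d_n\le2^{u_n+2}$ and Gaussian innovations.
\end{itemize}
\end{theorem}

Parts (i), (ii) and (iii) with $u_n=1$ show that neither exponent in \eqref{lambda} can be increased, even for a bounded number of forms. For symmetric innovations with $p\ge4/(1-2\theta)$, Theorem~\ref{main} is optimal jointly in $n$ and $u$, up to logarithms. Taking $u_n=\lfloor n^{\theta/\rho}\rfloor$ shows that even the error $o_P(\sqrt n)$ may be out of reach when $\log d_n=O(n^{\theta/\rho})$. Thus $\kappa_*$ is the critical exponent whenever $p\ge2/(1-2\theta)$. We do not know the critical exponent for smaller $p$, nor the correct powers of $\log n$.

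\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{lower}]
Rescaling the innovations does not affect barriers. Suppose that an approximation with error $o_P(\Delta_n)$ exists. Since $\mathbf G_n$ has a symmetric law, we can construct $\bD_n'$ such that $(\bD_n',-\mathbf G_n)$ is distributed as $(\bD_n,\mathbf G_n)$. Then $\bD_n'$ is a copy of $\bD_n$ with
\begin{equation}\label{reflect}
\|\bD_n+\bD_n'\|_\infty=o_P(\Delta_n).
\end{equation}
We show that this is impossible. A prime marks quantities computed from $\bD_n'$.

(i) Let $Y_i=\epsilon_i$ be symmetric with $P(|\epsilon_i|>x)=x^{-p}(\log x)^{-2}$ for large $x$. Then $\max_{i\le n}\epsilon_i^2\ge n^{2/p}/\log n$ with probability tending to one. The $i$th increment of $\bD_n+\bD_n'$ is at least $\epsilon_i^2-2E\epsilon_i^2$, which contradicts \eqref{reflect}.

(ii) Let $\epsilon_i$ be centered with values $(1\pm\sqrt5)/2$, so that $\epsilon_i^2-1=\epsilon_i$. Put $m=\lceil n^{1/(1+\theta)}\rceil$ and $S_i=\epsilon_i+\dots+\epsilon_{i-m+1}$, and let $\vY_{ni}=(\epsilon_i,m^{-\beta}S_i)^\top$. Then $D_{nk}(\ve_1,\ve_1)=\sum_{i\le k}\epsilon_i$, so \eqref{reflect} implies $\max_{m<i\le n}|S_i+S_i'|=o_P(\Delta_n)$. Consider
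\[
X=D_{nn}(\ve_2,\ve_2)-D_{nm}(\ve_2,\ve_2)=m^{-2\beta}\sum_{m<i\le n}(S_i^2-m).
\]
As $nm^{1/2-2\beta}\le1$,
\[
|X-X'|\le m^{-2\beta}\max_i|S_i+S_i'|\sum_i|S_i-S_i'|=o_P(\Delta_n).
\]
Also $X+X'=o_P(\Delta_n)$ by \eqref{reflect}, and hence $X=o_P(\Delta_n)$.

On the other hand, at least $cnm$ products $\epsilon_t\epsilon_{t'}$, $t<t'$, occur in $\sum S_i^2$ with coefficient at least $m$. So $\|X\|_2\gg m^{3/2-2\beta}\sqrt n\gg\Delta_n$. By (F8) and the Paley--Zygmund inequality, $X$ is not $o_P(\Delta_n)$.

(iii) Let the innovations be standard normal and $u=u_n$. The coordinates of the series are the $Y_i(a)$ for all coefficient sequences in the two families below. Passing to a subsequence, we may assume that $u$ is constant or tends to infinity. It suffices to refute \eqref{reflect} for $\Delta_n=(nu)^{2-2\beta}$ and, if $u\to\infty$, for $\Delta_n=n^{2-2\beta}u^{\beta-1/2}$.

\emph{First family.} Take the $2^u$ sequences that equal $\pm(nu)^{-\beta}$ on each block $[(r-1)n,rn)$, $1\le r\le u$, with one sign per block, and vanish elsewhere. Let $\Delta_n=(nu)^{2-2\beta}$. Each sequence has $E\sum_{i\le n}Y_i(a)^2=\Delta_n/u$. The variables
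\[
N_r=n^{-3/2}\sum_{i=1}^n\sum_{(r-1)n\le j<rn}\epsilon_{i-j}
\]
are $1$-dependent and Gaussian, with variance in $[2/3,1]$. Choose the signs of $a$ to be those of the $N_r$, and use $\sum Y_i^2\ge n^{-1}(\sum Y_i)^2$. This gives
\[
\|\bD_n+\bD_n'\|_\infty\ge\Delta_n\Big\{\Big(\frac1u\sum_{r\le u}|N_r|\Big)^2-\frac2u\Big\}.
\]
If $u\to\infty$, the braces exceed $1/4$ with probability tending to one. If $u$ is constant, they do so with probability bounded away from zero. Both cases contradict \eqref{reflect}.

\emph{Second family.} Let $J=\lfloor n/u\rfloor$ and $b=J^{-\beta}\one_{[0,J)}$. Take also the $2^u$ sequences $a$ that equal $\pm(2n)^{-\beta}$ on each block $[rJ,(r+1)J)$, $1\le r\le u$, and vanish elsewhere. With $S_i=\epsilon_i+\dots+\epsilon_{i-J+1}$,
\[
D_{Ju}(a,b)=(2nJ)^{-\beta}J^2\sqrt u\sum_{r\le u}\pm x_r,\qquad x_r=\frac1{J^2\sqrt u}\sum_{i=1}^{Ju}S_iS_{i-rJ}.
\]
So \eqref{reflect} with $\Delta_n=n^{2-2\beta}u^{\beta-1/2}$ implies $u^{-1}\sum_r|x_r+x_r'|\to0$ in probability.

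Put $\varphi(\omega)=u^{-1/2}\sum_rx_r\cos r\omega$. In $J^2\sqrt u\,x_r$ and in $J^2u\,\varphi(\omega)$, each product $\epsilon_t\epsilon_{t'}$, $t>t'$, has a coefficient of modulus at most $J$. The numbers of products are $O(J^2u)$ and $O(J^2u^2)$. By (F8), $x_r$ and $\varphi(\omega)$ are bounded in $L_4$. Let $\omega$ be uniform on $[0,2\pi]$ and independent of the rest. Uniform integrability gives
\[
E(\varphi+\varphi')^2=\frac1{2u}\sum_rE(x_r+x_r')^2\to0 .
\]
Consequently $2E\varphi^3=E\{(\varphi+\varphi')(\varphi^2-\varphi\varphi'+\varphi'^2)\}\to0$.

All covariances of the $S_i$ are nonnegative, and so is every term in Wick's formula for $Ex_rx_{r'}x_{r''}$. For $r,r'\le u/4$, keeping one pairing gives
\[
J^6u^{3/2}Ex_rx_{r'}x_{r+r'}\ge\sum_{i,i',i''}\Cov(S_i,S_{i''})\Cov(S_{i-rJ},S_{i'})\Cov(S_{i'-r'J},S_{i''-(r+r')J}).
\]
If $i>Ju/2$ and both $i''$ and $i'+rJ$ lie in $(i-J/2,i]$, all three covariances are at least $J/2$. The sum is therefore $\gg uJ^6$. The mean of $\cos r\omega\cos r'\omega\cos r''\omega$ is nonnegative, and equals $1/4$ for $r''=r+r'$. Hence $E\varphi^3\gg u^{-3/2}\cdot u^2\cdot u^{-1/2}=1$, a contradiction.
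\end{proof}

\section{The trace functional and shrinkage estimation}\label{sec4}

The applications in \cite{SvS18} rest on the conjectured condition. We can now give unconditional versions with a rate. Let
\[
\Sh_n^s(W)=(1-W)\Sh_n+Wd_n^{-1}\tr(\Sh_n)I,\qquad \bar G_n=d_n^{-1}\sum_{\nu\le d_n}G_{nn}(\ve_\nu,\ve_\nu).
\]

\begin{corollary}
Let $d_n$ be arbitrary and $\lambda'<\lambda$. Under the construction of Theorem~\ref{main}, almost surely, $nd_n^{-1}\tr(\Sh_n-E\Sh_n)=\bar G_n+o(n^{1/2-\lambda'})$ and, uniformly in $W\in[0,1]$,
\[
n\vv_n^\top\{\Sh_n^s(W)-E\Sh_n^s(W)\}\vw_n=(1-W)G_{nn}(\vv_n,\vw_n)+W\vv_n^\top\vw_n\bar G_n+o(n^{1/2-\lambda'}).
\]
\end{corollary}

\begin{proof}
Apply Corollary~\ref{conj}, with an exponent in $(\lambda',\lambda)$, to the $d_n$ pairs $(\ve_\nu,\ve_\nu)$ and to the single pair $(\vv_n,\vw_n)$. Both applications use the same Gaussian array. It remains to note that a mean is bounded by the root mean square and that $|\vv_n^\top\vw_n|\le1$.
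\end{proof}

\appendix
\section{Notation and formulas}

Below, $\tau_i$ are independent uniform signs and $q\ge1$. For (F1)--(F3) and (F8) see \cite{dG}, for (F4) see \cite{Rau}, and (F6) is \cite[Lemma~9]{CCK}. Facts (F5) and (F7) follow from Bernstein's inequalities for sums and for polynomials.

\begin{itemize}
\item[(F1)] Independent centered random elements $Z_i$ of a normed space satisfy $\|\sum Z_i\|_q\le2\|\sum\tau_iZ_i\|_q$.
\item[(F2)] A sum over $r$-tuples of distinct indices equals $r^r$ times the average, over all partitions $S_1,\dots,S_r$ of the indices, of its restriction to $S_1\times\dots\times S_r$. It therefore suffices to bound the norms of these restrictions.
\item[(F3)] For $N$ vectors $x$ in the Euclidean unit ball, $\|\max_x|\langle x,\tau\rangle|\|_4\ll\sqrt{\log2N}$. The same holds for a standard Gaussian vector in place of $\tau$.
\item[(F4)] For matrices $A_i$ with at most $N$ rows and columns,
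\[
\Big\|\sum\tau_iA_i\Big\|_q\ll\sqrt{q+\log N}\,\max\Big\{\Big\|\sum A_iA_i^\top\Big\|,\Big\|\sum A_i^\top A_i\Big\|\Big\}^{1/2}.
\]
\item[(F5)] If $0\le Z_i\le K$ are independent and $\sum EZ_i\le v$, then $\|\sum(Z_i-EZ_i)\|_q\ll\sqrt{qKv}+qK$, and hence $\|\sum Z_i\|_q\ll v+qK$.
\item[(F6)] For independent nonnegative random vectors $(Z_{i\alpha})_{\alpha\le N}$,
\[
E\max_\alpha\sum_iZ_{i\alpha}\ll\max_\alpha\sum_iEZ_{i\alpha}+\log(2N)\,E\max_{i,\alpha}Z_{i\alpha}.
\]
\item[(F7)] The modulus of a trigonometric polynomial with $N$ consecutive frequencies is at most twice its maximum over a fixed grid of $O(N)$ points.
\item[(F8)] A polynomial $X$ of degree two in i.i.d.\ Gaussian or two-valued variables satisfies $\|X\|_4\le C\|X\|_2$, where $C$ depends only on their law.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Bass} R.~F. Bass. Skorokhod imbedding via stochastic integrals. \emph{S\'eminaire de Probabilit\'es XVII}, 221--224, 1983.
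\bibitem{BLW} I. Berkes, W. Liu and W.~B. Wu. Koml\'os--Major--Tusn\'ady approximation under dependence. \emph{Ann. Probab.} 42, 2014.
\bibitem{BS} M. Bours and A. Steland. Large-sample approximations and change testing for high-dimensional covariance matrices of multivariate linear time series and factor models. \emph{Scand. J. Stat.} 48, 2021.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{dG} V.~H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2020.
\bibitem{HP} U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71, 1993.
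\bibitem{KW} S. Karmakar and W.~B. Wu. Optimal Gaussian approximation for multiple time series. \emph{Statist. Sinica} 30, 2020.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 1975.
\bibitem{Kou} M.~A. Kouritzin. Strong approximation for cross-covariances of linear variables with long-range dependence. \emph{Stochastic Process. Appl.} 60, 1995.
\bibitem{LW} X. Li and W.~B. Wu. Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes. arXiv:2612.25775, 2026.
\bibitem{MS23} F. Mies and A. Steland. Sequential Gaussian approximation for nonstationary time series in high dimensions. \emph{Bernoulli} 29, 2023.
\bibitem{MS24} F. Mies and A. Steland. Projection inference for high-dimensional covariance matrices with structured shrinkage targets. arXiv:2211.02368, 2022.
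\bibitem{PS} P.~C.~B. Phillips and V. Solo. Asymptotics for linear processes. \emph{Ann. Statist.} 20, 1992.
\bibitem{Rau} H. Rauhut. Compressive sensing and structured random matrices. In \emph{Theoretical Foundations and Numerical Methods for Sparse Recovery}. De Gruyter, 2010.
\bibitem{Ste} A. Steland. Testing and estimating change-points in the covariance matrix of a high-dimensional time series. \emph{J. Multivariate Anal.} 177, 2020.
\bibitem{SvS17} A. Steland and R. von Sachs. Large-sample approximations for variance-covariance matrices of high-dimensional time series. \emph{Bernoulli} 23, 2017.
\bibitem{SvS18} A. Steland and R. von Sachs. Asymptotics for high-dimensional covariance matrices and quadratic forms with applications to the trace functional and shrinkage. \emph{Stochastic Process. Appl.} 128, 2018. arXiv:1711.01835.
\bibitem{ZKW} P.~S. Zhai, M. Kolar and W.~B. Wu. Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219, 2026.
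\end{thebibliography}

\end{document}
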